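# Fictitious play in zero-sum stochastic games with perfect information

Claude

*Autonomous unpublished manuscript*

**Abstract** Schoenmakers, Flesch and Thuijsman (2007) extended fictitious play to stochastic games and asked whether it converges in the zero-sum case. We show that it can fail even in irreducible zero-sum games with perfect information and a unique stationary equilibrium. It fails on an open set of such games, for every way of breaking ties and all nondecreasing weights on the past stages. Moreover, this class of games is universal: every fictitious play process of an irreducible stochastic game, with any number of players and arbitrary payoffs, is a linear image of a fictitious play process of a game in the class. On the other hand, in zero-sum games with perfect information the process approaches the set of equilibria if all transition vectors share a completely mixed component of mass greater than $(3-\sqrt5)/2$. For weighted processes this constant cannot be lowered.

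**Keywords** Stochastic games · Fictitious play · Zero-sum games · Perfect information

## 1 Introduction

In fictitious play for a bimatrix game, each player chooses at stage $n+1$ a pure best reply to the frequencies of his opponent's actions at stages $1,\dots,n$. The process was proposed by Brown (1951). Robinson (1951) proved that in zero-sum games the frequencies approach the set of equilibria. They therefore converge if the equilibrium is unique, although they need not do so otherwise (Moon 2026). In non-zero-sum games they may cycle far from any equilibrium (Shapley 1964).

A two-player stochastic game (Shapley 1953) has finitely many states, and finitely many actions for each player in each state. The state and the actions determine the payoffs and a probability vector for the next state. Players evaluate their payoffs by the limiting average reward. A stationary strategy assigns a mixed action to each state. We write $f=(f_s)$ and $g=(g_s)$ for stationary strategies of players 1 and 2. Every stationary strategy admits a pure stationary best reply (cf. Hordijk et al. 1983).

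The game is *irreducible* if all stationary strategies induce irreducible Markov chains. The rewards of $(f,g)$ are then independent of the initial state, and continuous in $(f,g)$ and in the data of the game. In a zero-sum game $\gamma$ denotes the reward of player 1. A game has *perfect information* if every state has an owner and the other player has only one action there. Zero-sum games with perfect information have pure stationary optimal strategies (Gillette 1957; Liggett and Lippman 1969).

The *fictitious play process* of Schoenmakers et al. (2007) is defined as follows. The pure stationary strategies $a(1)$ and $b(1)$ prescribe action 1 in every state. Next, $f(n)$ and $g(n)$ are the statewise averages of $a(1),\dots,a(n)$ and of $b(1),\dots,b(n)$. Finally, $a(n+1)$ and $b(n+1)$ are any pure stationary best replies to $g(n)$ and $f(n)$.

We also allow weights. For $K\ge1$, a *$K$-weighted process* uses

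$$f_s(n)=\frac{\sum_{m\le n}w_s(m)\,a_s(m)}{\sum_{m\le n}w_s(m)},\qquad w(m)\le w_s(m)\le Kw(m),$$

and similarly for $g_s(n)$, where $0<w(1)\le w(2)\le\cdots$. The weights may depend on the history of the process. The case $K=1$ includes fictitious play itself, as well as polynomially or geometrically increasing weights.

Schoenmakers et al. gave a non-zero-sum game in which their process cycles around a completely mixed equilibrium. They left two questions open: whether the process converges in zero-sum games, and which payoff or transition structures make it converge.

Convergence in discounted zero-sum games has been proved for other processes by Vrieze and Tijs (1982), Leslie et al. (2020), Sayin et al. (2022) and Baudin and Laraki (2022). There the players reply in auxiliary one-shot games with separately updated continuation payoffs, so these results do not answer the questions. For games with perfect information, the closest earlier results point in opposite directions. Fictitious play converges in generic finite game trees, under a condition on the initial beliefs (Hendon et al. 1996). In stochastic games, iterating best replies without any averaging can cycle (Condon 1993). But it also cycles in matching pennies, where averaging restores convergence.

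We show that in zero-sum stochastic games with perfect information, averaging does not restore convergence (Theorem 1). Our games are irreducible and have a unique stationary equilibrium, which is pure and strict. Within this class we can then prescribe an arbitrary polynomial best reply structure, and fictitious play follows it exactly (Theorem 2). A universality result in the same spirit, for replicator dynamics in non-zero-sum games, is due to Andrade et al. (2021). Finally, we give a transition structure under which the process does approach the equilibria of a zero-sum game with perfect information (Theorem 3).

## 2 The example

We build our games from discounted games by a standard device (cf. Ross 1968). Take a game with transitions $p$ and discount factor $\beta\in(0,1)$. Let $v_\beta(f,g)$ be the vector of a player's expected discounted sums of payoffs, indexed by the initial state. The *restarted game* has the same payoffs, limiting average rewards, and transitions $\beta p+(1-\beta)\nu$, where $\nu$ is a completely mixed probability vector.

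**Lemma 1** *The restarted game is irreducible and has the same stationary best replies as the discounted game.*

*Proof* All its transition probabilities are positive. If $(f,g)$ has transition matrix $\Pi$ in the discounted game, then its invariant distribution in the restarted game is $(1-\beta)\nu(\mathrm{Id}-\beta\Pi)^{-1}$. So its reward is $(1-\beta)\,\nu\cdot v_\beta(f,g)$. Some reply maximizes all coordinates of $v_\beta$ at once, and $\nu$ is completely mixed. The claim follows. □

Thus the best replies are the strategies that use only actions attaining the optimum in the discounted optimality equations.

Fix $K\ge1$ and put

$$q=\frac1{400K^4},\qquad \varphi^*=1-q,\qquad \eta=q^6,\qquad \theta=q^7,\qquad \sigma=q^8,\qquad \rho=1-\frac{\theta}{6K}.$$

Let $\lambda>0$ solve $\lambda(1+\lambda)=1/\varphi^*$, and put $W=1/(1-\lambda^2)$. Then

$$0.618<\lambda<0.62,\qquad W<1.63,\qquad \lambda W<1.01 .$$

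Choose an integer $M$ with $\lambda^{2M}\le\eta$, and then an even integer $N$ with

$$\rho^{N/2-M-2}\le\eta\theta. \tag{1}$$

The game consists of a ring of $N$ *blocks*, numbered modulo $N$, and an absorbing state with payoff 0, called the *sink*. Player 1 owns the odd blocks and player 2 the even ones. Block $k$ has two states, $(k,1)$ and $(k,2)$. In each of them the owner chooses Pay or Wait.

| State | Pay | Wait |
|---|---|---|
| $(k,1)$ | The owner pays $\varepsilon$ to his opponent. Play moves to $(k,2)$. | No payment. Play stays with probability $1-\sigma$ and moves to $(k+1,1)$ with probability $\sigma\lambda$. |
| $(k,2)$ | The owner pays 1 to his opponent. Play moves to $(k-1,1)$ with probability $\lambda$. | The same. |

All remaining probability goes to the sink. Action 1 is Pay in both states of block 1, and Wait elsewhere. In Lemma 2 we choose $\varepsilon>0$ small and then $\beta$ close to 1. Let $\Gamma_K$ be the restarted game, with $\nu$ uniform.

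Each player guarantees 0 by always waiting. So the value is 0 in every state, and Wait is the only optimal action. Suppose, however, that a player believes that his opponent pays in block $k$. He can then collect repeatedly, by letting play move back and forth between blocks $k$ and $k-1$. This makes it worthwhile for him to pay once in block $k+1$. His opponent then reasons in the same way about block $k+1$, and the mistake travels around the ring.

**Theorem 1** *Let $K\ge1$. The game $\Gamma_K$ is an irreducible zero-sum game with perfect information. Its unique stationary equilibrium is pure, and each equilibrium strategy is the only stationary best reply to the other. No $K$-weighted process converges in $\Gamma_K$, and there is $\delta>0$ such that every such process satisfies*

$$\max_f\gamma(f,g(n))-\min_g\gamma(f(n),g)\ge\delta\qquad\text{for all }n.$$

*The same holds for every zero-sum game with the same states and actions whose payoffs and transitions are sufficiently close to those of $\Gamma_K$.*

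For the second theorem, let $I$ and $J$ be finite sets of actions, numbered from 1. Let $R_i$ ($i\in I$) be polynomials on the simplex $\Delta(J)$, and $C_j$ ($j\in J$) polynomials on $\Delta(I)$. An *$(R,C)$-process* is a sequence $(i(n),j(n))$ with $i(1)=j(1)=1$ and

$$i(n+1)\in\arg\max_i R_i(y(n)),\qquad j(n+1)\in\arg\max_j C_j(x(n)).$$

Here $x(n)$ and $y(n)$ are the frequencies of $i(1),\dots,i(n)$ and of $j(1),\dots,j(n)$. Linear $R$ and $C$ give fictitious play in an arbitrary bimatrix game.

**Theorem 2** *For all $R$ and $C$ there is an irreducible zero-sum game with perfect information and a unique stationary equilibrium, with the following property. Player 1 owns a nonempty set $S_1$ of states with action set $I$, and player 2 owns a nonempty set $S_2$ with action set $J$. For every $(R,C)$-process, some fictitious play process plays $i(n)$ throughout $S_1$ and $j(n)$ throughout $S_2$ at every stage $n$. If the maximizers along the $(R,C)$-process are unique, then every fictitious play process does so.*

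With more than two players, fictitious play lets each player reply to the profile of the other players' statewise frequencies.

**Corollary** *Every fictitious play process of an irreducible stochastic game with finitely many players is a linear image of a fictitious play process of an irreducible two-player zero-sum game with perfect information and a unique stationary equilibrium.*

In particular, the cycles of Shapley (1964) and of Schoenmakers et al. (2007) occur, stage by stage, in such games. Our last theorem shows that persistent mistakes require substantial control over the transitions.

**Theorem 3** *Let $0<\beta<1$. Consider zero-sum games with perfect information in which every transition vector is at least $(1-\beta)\nu$, for one completely mixed probability vector $\nu$.*

(a) *If $\beta<(\sqrt5-1)/2$, then for every $K$, every $K$-weighted process uses only optimal strategies $a(n)$ and $b(n)$ from some stage on. Hence it approaches the set of stationary equilibria.*

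(b) *If $\beta>(\sqrt5-1)/2$, then there is such a game with a unique stationary equilibrium and a 1-weighted process that does not converge.*

## 3 The proof of Theorem 1

We first determine enough of the best reply structure. Suppose that the owner of block $k$ pays with probabilities $z_1$ and $z_2$ in its two states. A visit that starts in $(k,1)$ then ends with the payment of 1 with probability

$$\varphi_k=\frac{z_1}{z_1+\sigma(1-z_1)}\cdot\frac{z_2}{z_2+\sigma(1-z_2)}.$$

For positive $z_1,z_2$ this says that

$$\frac1{\varphi_k}=\Big(1-\sigma+\frac\sigma{z_1}\Big)\Big(1-\sigma+\frac\sigma{z_2}\Big). \tag{2}$$

We use the same function $\varphi_k$ in discounted and perturbed games.

**Definition 1** Block $k$ is *cold* if $z_1,z_2\le q^{11}$. It is *warm* if $\varphi_k>\varphi^*-\eta$, and *hot* if $\varphi_k\ge\varphi^*+3\eta$.

The following facts follow directly from (2) and $\sigma=q\theta$.

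- (F1) A cold block has $\varphi_k\le\eta$.
- (F2) A warm block has $z_1,z_2\ge\theta/3$.
- (F3) If $z_1,z_2\ge4\theta$, then the block is hot.
- (F4) If $z_1,z_2\ge3\sigma$, then $\varphi_k>1/2$.
- (F5) If each $z_i$ is multiplied by at least $c\in(0,1]$, then $\varphi_k$ is multiplied by at least $c^2$.

**Lemma 2** *One can choose $\varepsilon$ and $\beta$ so that, in $\Gamma_K$ and all sufficiently close games, every pure stationary best reply of the owner of block $k$ has the following properties.*

(a) *It waits in both states of block $k$ if block $k-1$ is not warm.*

(b) *It waits in both states if $\varphi_{k+1}\ge1/2$.*

(c) *It pays in both states if $\varphi_{k-1}\ge\varphi^*+2\eta$ and $\varphi_{k+1},\varphi_{k+3},\dots,\varphi_{k+2M-1}\le\eta$.*

*Moreover, in the unperturbed discounted game:*

(d) *The optimal payoff from $(j,1)$ of the player who does not own block $j$ exceeds $0.8$ if $\varphi_j\ge0.95$. It is less than $0.2$ if $\varphi_j,\varphi_{j+2},\dots,\varphi_{j+2M-2}\le\eta$.*

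*Proof* Whatever the players do, the sink is reached within two stages with probability at least $\sigma(1-\lambda)$. Hence $v_\beta(f,g)$ is jointly continuous in $(\varepsilon,\beta,f,g)$, up to and including $\varepsilon=0$ and $\beta=1$. We treat this limiting case first.

Fix a player and a stationary strategy of his opponent. Let $V_j$ be the player's optimal total payoff from $(j,1)$. For his own blocks $k$ and his opponent's blocks $j$ we have

$$V_k=\max\{\lambda V_{k-1}-1,\ \lambda V_{k+1}\},\qquad V_j=\varphi_j(1+\lambda V_{j-1})+(1-\varphi_j)\lambda V_{j+1}. \tag{3}$$

Always waiting shows that $V\ge0$. Taking maxima in (3) then gives $V_k\le\lambda W$ and $\varphi_j\le V_j\le W$.

Fix one of his blocks $k$, and put

$$P=\lambda V_{k-1}-1,\qquad Q=\lambda V_{k+1},\qquad \pi=W(\varphi_{k-1}/\varphi^*-1).$$

Substitute $V_{k-2}\ge P+1$ and $V_k\ge P$ in the equation for $V_{k-1}$. This gives

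$$P+1\ge\lambda(1+\lambda)\varphi_{k-1}+\lambda^2P,$$

that is, $P\ge\pi$. If $P\ge Q$, then $V_k=P\ge0$, and $V_{k-2}=P+1$ because $\lambda V_{k-3}-1<0.01$. In that case $P=\pi$. Therefore

$$\pi<Q\ \Rightarrow\ P<Q,\qquad\qquad \pi>Q\ \Rightarrow\ P>Q.$$

In case (a), $\pi<0\le Q$. In case (b), $\pi\le\lambda W-1<0.01<\lambda/2\le Q$. So $P<Q$ in both cases.

If an opponent's block $j$ has $\varphi_j\le\eta$, then case (a) gives $V_{j+1}=\lambda V_{j+2}$. Hence $V_j\le\eta W+\lambda^2V_{j+2}$. Applying this $M$ times, we find that

$$\varphi_j,\varphi_{j+2},\dots,\varphi_{j+2M-2}\le\eta\quad\Rightarrow\quad V_j\le\eta W(W+1). \tag{4}$$

In case (c) it follows that $Q\le\eta W(\lambda W+\lambda)<2\eta W\le\pi$. So $P>Q$.

Now let $\varepsilon>0$, still with $\beta=1$. The optimal payoff is $\max\{P,Q\}$ in $(k,2)$ and $\max\{\max\{P,Q\}-\varepsilon,Q\}$ in $(k,1)$. So Wait is the only optimal action in both states if $P<Q$, and Pay is the only one if $P>Q+\varepsilon$. The hypotheses of (a)–(c) define compact sets of strategies. Hence (a)–(c) hold for all small $\varepsilon>0$. Fix such an $\varepsilon$.

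The pure best replies maximize a jointly continuous function over a finite set, so their graph is closed. By compactness, (a)–(c) persist for $\beta$ close to 1. They pass to $\Gamma_K$ by Lemma 1, and to nearby games by the same closedness argument.

Finally, (d) follows from $V_j\ge\varphi_j$, from (4) and from continuity, provided that $\varepsilon$ and $1-\beta$ were taken small enough. □

Now fix a $K$-weighted process and write $T(n)=w(1)+\dots+w(n)$. The *weight* of a set $E$ of stages is $w(E)=\sum_{m\in E}w(m)$. In every state, the share of $E\subseteq\{1,\dots,n\}$ in the average at stage $n$ lies between

$$\frac{w(E)}{KT(n)}\qquad\text{and}\qquad\frac{Kw(E)}{T(n)}. \tag{5}$$

**Definition 2** Let $t_1=1$, and let $t_{k+1}$ be the first stage $n\ge t_k$ at which block $k+1$ is hot, or $\infty$ if there is none. *Run $k$* consists of the stages $n$ with $t_k\le n<t_{k+1}$. It may be empty. We put $\tau_k=T(t_k)$ when $t_k$ is finite, and $t_k=\tau_k=0$ for $k\le0$.

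Runs are numbered by integers, while blocks are still read modulo $N$. The next lemma is the core of the proof. It is also the reason for having two states in a block. Near zero, $\varphi_k$ grows only quadratically with the frequencies, so a block has time to become hot before its successor can switch it off.

**Lemma 3** *Every stage belongs to a run. If stage $n$ belongs to run $k$, then:*

(i) *blocks $k+2,\dots,k+2M+2$ are cold at stage $n$;*

(ii) *$\varphi_k\ge\varphi^*+2\eta$ at stage $n$, and Pay is chosen in both states of block $k+1$ at stage $n+1$;*

(iii) *at stage $n+1$, Pay is not chosen outside blocks $k$, $k+1$ and $k+2$.*

*Proof* We use induction on $n$. Stage 1 belongs to run 1. If stage $n-1$ belongs to run $i$, then by (i) and (iii) block $i+3$ is still cold at stage $n$. So $n$ belongs to run $i$, $i+1$ or $i+2$.

Let $n$ belong to run $k$, and assume the lemma for all earlier stages. By (iii), up to stage $n$,

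$$\text{block } j \text{ has paid only at stages in the intervals } (t_{j'-2},\,t_{j'+1}],\quad j'\equiv j \pmod N. \tag{6}$$

This also covers the payment in block 1 at stage 1.

*Step 1: runs are short.* Let $m\le n$ belong to run $j$. By (ii), block $j+1$ has paid in both states at stages $t_j+1,\dots,m$. It is not hot at stage $m$. So (F3) and (5) give

$$T(m)-\tau_j\le4K\theta\,T(m). \tag{7}$$

Applying this to the last stage of a run, we obtain

$$\tau_{j+1}-\tau_j\le4K\theta\,\tau_{j+1}+w(t_{j+1})\qquad(0\le j<k). \tag{8}$$

For $j=0$ and for empty runs, (8) is trivial.

*Step 2: earlier laps have little weight.* Let $1\le j\le k$. Block $j$ is hot at stage $t_j$. So (F2), (5) and (6) give

$$\frac{\theta}{3K}\,\tau_j\le\tau_{j+1-N}+\tau_j-\tau_{j-2}.$$

We claim that

$$\tau_{j-2}\le\rho\,\tau_j\qquad(j\le k). \tag{9}$$

This is trivial for $j\le2$. If it holds for smaller indices, then (1) gives $\tau_{j+1-N}\le\rho^{N/2-1}\tau_{j-1}\le\theta\tau_j/(6K)$, and (9) follows for $j$. By (1) and (9),

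$$\tau_{k+2M+4-N}\le\eta\theta\,T(n). \tag{10}$$

*Step 3: proof of (i).* By (6), blocks $k+3,\dots,k+2M+2$ have paid only in earlier laps. By (5) and (10), their frequencies are at most $K\eta\theta\le q^{11}$.

Block $k+2$ may also have paid in reply to a stage of run $k$. By Lemma 2(a), block $k+1$ was warm at that stage. If block $k+1$ was not warm at any stage of run $k$ before $n$, the previous bound applies. Otherwise let $m$ be the first such stage, and put $\alpha=1-T(m)/T(n)$.

Block $k+1$ has paid in both states at stages $m+1,\dots,n$. It is warm at $m$ and not hot at $n$. So between these stages $1/\varphi_{k+1}$ has decreased by less than

$$\frac1{\varphi^*-\eta}-\frac1{\varphi^*+3\eta}\le5\eta.$$

By (F3), one of its frequencies has risen from some $z$ to some $z'<4\theta$. By (5), $z'-z\ge\alpha(1-z)/K\ge\alpha/(2K)$. Both factors in (2) are at least 1, and neither has increased. So the decrease of $1/\varphi_{k+1}$ is at least

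$$\frac{\sigma(z'-z)}{zz'}\ge\frac{q\alpha}{32K\theta}.$$

Hence $\alpha\le160K\eta\theta/q$. The frequencies of block $k+2$ are therefore at most

$$K(\eta\theta+\alpha)\le161K^2q^{12}\le q^{11}.$$

*Step 4: proof of (ii).* Block $k$ was hot at stage $t_k$. By (5) and (7), its frequencies have since been multiplied by at least $1-4K^2\theta$. By (F5),

$$\varphi_k\ge\varphi^*+3\eta-8K^2\theta\ge\varphi^*+2\eta.$$

By (i) and (F1), Lemma 2(c) now applies to block $k+1$.

*Step 5: proof of (iii).* Block $k+3$ waits, because block $k+2$ is cold. The remaining blocks have indices $j$ with $k+4-N\le j\le k-1$. If block $j-1$ is not warm, then block $j$ waits by Lemma 2(a). So suppose that block $j-1$ is warm. By (6), this forces $j\ge1$.

By (6), (8), (9) and the monotonicity of $w$, the stages at which either state of block $j-1$ has paid have weight at most

$$\tau_{j-N}+\tau_j-\tau_{j-3}\le13K\theta\,\tau_{j+1}+3w(t_{j+1}). \tag{11}$$

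Let $Z$ be the corresponding weight for a state of block $j+1$. This block was hot at stage $t_{j+1}\le n$, so $Z\ge\theta\tau_{j+1}/(3K)$.

We also have $Z\ge w(t_{j+1})$, because both states of block $j+1$ paid at stage $t_{j+1}$. To see this, note that stage $t_{j+1}-1$ belongs to run $j$ or to run $j-1$. In the first case (ii) applies. In the second case, by (i), block $j+1$ went from cold to hot in one stage, so both of its frequencies rose.

Thus (11) is at most $(39K^2+3)Z\le42K^2Z$. Since block $j-1$ is warm, (F2) and (5) show that both frequencies of block $j+1$ are at least $\theta/(126K^4)\ge3\sigma$. By (F4) and Lemma 2(b), block $j$ waits. □

*Proof of Theorem 1* Consider $\Gamma_K$, or a nearby zero-sum game for which Lemma 2(a)–(c) hold. By (a), always waiting is the only stationary best reply to an opponent who always waits. Equilibria of zero-sum games are interchangeable, so this is the only stationary equilibrium.

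Since $T(n)\to\infty$, (7) shows that every run is finite. The index of the run increases by at most 2 per stage. By Lemma 3, every block is therefore hot at infinitely many stages and cold at infinitely many stages. So the process does not converge.

By (ii), the process stays in the compact set where $\max_k\varphi_k\ge\varphi^*$. This set contains no equilibrium. Hence the continuous function $\max_{f'}\gamma(f',g)-\min_{g'}\gamma(f,g')$ has a positive minimum on it. □

## 4 The proof of Theorem 2

We start from the discounted ring with $K=1$, add states to it, and apply Lemma 1 at the end. The transitions of the ring are not changed. So every fictitious play process of the enlarged game restricts to one of the ring, and Lemma 3 applies with $w\equiv1$ and $\tau_k=t_k$.

At stage $n$, define the vectors

$$u=\max_f v_\beta(f,g(n)),\qquad l=\min_g v_\beta(f(n),g),$$

both in terms of payoffs to player 1. Player 1 chooses his actions by evaluating the next state with $u$, and player 2 does so with $l$. Let $v$ be the value of the discounted game. On the ring, $l\le v=0\le u$.

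The idea is to use the lasting difference between $u$ and $l$ to make payoffs that only one player can see. The two players can then be given unrelated objectives.

**Lemma 4** *Let $k\ge1$ be odd. Then $l_{(k,1)}<-0.8$ during runs $k$ and $k+1$, and $l_{(k,1)}>-0.2$ during runs $k-3$ and $k-2$. For even $k$ the same holds with $-u$ in place of $l$. Moreover, for each $r$, the union of runs $k$ and $k+1$ over all $k\equiv r\pmod N$ has positive lower density.*

*Proof* By (7), a stage in run $j$ is at most $1.1\,t_j$. Hence $t_{j+1}\le2.1\,t_j$, and every stage in runs $k$ and $k+1$ is less than $3t_k$. By (F2), both frequencies of block $k$ are then at least $\theta/9>44\sigma$. So $\varphi_k\ge0.95$.

During runs $k-3$ and $k-2$, blocks $k,\dots,k+2M-1$ are cold. Both bounds now follow from Lemma 2(d).

The density claim follows from $t_{j+1}\le2.1\,t_j$ and from (9), which gives $t_{k+2}-t_k\ge(1-\rho)t_{k+2}$. □

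A *signal* is an affine function $X(V)=c+\mu\cdot V$ of a vector $V$ indexed by the states built so far. We evaluate signals only at $u$, $l$ and $v$, which vanish at the sink. By changing the coefficient of the sink, we may assume that the entries of $\mu$ sum to 0.

Given signals $X_j=c_j+\mu_j\cdot V$, we can add a state with one action for each of them. Let $\nu'$ be uniform on the existing states. Action $j$ has payoff $\kappa c_j$ and transition vector $\nu'+\kappa\mu_j/\beta$, which is a probability vector for small $\kappa>0$. In the optimality equation, this action is worth

$$\beta\,\nu'\cdot V+\kappa X_j(V). \tag{12}$$

We call the new state $s$ a *gate* with options $X_j$. Its *output* is the signal $Y=(V_s-\beta\nu'\cdot V)/\kappa$. If player 2 owns the gate, then he chooses an option that minimizes $X_j(l)$, and

$$Y(l)=\min_jX_j(l),\qquad Y(v)=\min_jX_j(v),\qquad Y(u)=\sum_j g_s(n)(j)\,X_j(u).$$

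Gates of player 1 behave symmetrically.

**Lemma 5** *One can add finitely many gates, each with a unique optimal action, so that there are signals $\Phi,\Psi,\Omega$ and a constant $c_0>0$ with the following properties. At every stage of every fictitious play process,*

$$\Phi(u)\ge c_0,\quad\Phi(l)=0,\qquad\Psi(l)\ge c_0,\quad\Psi(u)=0,\qquad\Omega(u)=\Omega(l)=0.$$

*Moreover, $\Phi(v)=\Psi(v)=0$ and $\Omega(v)\ne0$.*

*Proof* Frequencies are rational, so $l_{(1,1)}$ takes only countably many values. Choose $c\in(0.2,0.8)$ such that the signal $X=c+V_{(1,1)}$ never has $X(l)=0$. Note that $X(u)\ge c$ and $X(v)=c$.

Add a gate of player 2 with options $X$ and $0$, in which $X$ is action 1. Let $Y$ be its output. Add a second gate of player 2 with options $(X+Y)/2$ and $0$, in which $0$ is action 1. Let $Y'$ be its output, and put $\Phi=Y-Y'$.

At $l$ and at $v$, the signal $(X+Y)/2$ has the same sign as $X$, and equals $X$ when $X$ is negative. Hence $\Phi(l)=\Phi(v)=0$. The only optimal option in both gates is $0$.

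From stage 2 on, the two gates choose their nonzero options at the same stages. Let $h$ be the frequency of option $X$ in the first gate at stage $n$. The nonzero option of the second gate then has frequency $h-1/n$, so

$$\Phi(u)=\Big(h-\big(h-\tfrac1n\big)\frac{1+h}2\Big)X(u)=\Big(\frac{h(1-h)}2+\frac{1+h}{2n}\Big)X(u).$$

By Lemma 4, the stages with $X(l)<0$ and those with $X(l)>0$ both have positive lower density. The bounds in its proof do not depend on the process. So $h(1-h)$ is bounded away from 0 for large $n$, and $\Phi(u)$ is bounded away from 0 for all $n$.

Interchanging the players and using block 2 gives $\Psi$, after a change of sign.

Finally, add a gate of player 2 with options $X''=\frac12+\sum_{k\text{ odd}}V_{(k,1)}$ and $0$, in which $X''$ is action 1. Every stage lies in run $k$ or $k+1$ for some odd $k$. So by Lemma 4, $X''(l)<0$ at every stage, and action 1 is always chosen. Let $\Omega$ be the output of this gate minus $X''$. Then $\Omega(u)=\Omega(l)=0$. Since $X''(v)=\frac12$, the only optimal option is $0$, and $\Omega(v)=-\frac12$. □

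*Proof of Theorem 2* On the simplices we can make all the polynomials homogeneous of one degree $d\ge1$:

$$R_i(y)=\sum R(i;j_1,\dots,j_d)\,y_{j_1}\cdots y_{j_d},\qquad C_j(x)=\sum C(j;i_1,\dots,i_d)\,x_{i_1}\cdots x_{i_d}.$$

For each of the finitely many signals $X$ used below, add a state $s(X)$ with a single action, worth (12). Use the same $\nu'$ and $\kappa$ for all these states.

Let $S_2$ consist of new states $s^2(i;j_1,\dots,j_e)$ and $S_1$ of new states $s^1(j;i_1,\dots,i_e)$, for all choices of indices and all depths $0\le e<d$. At depth $d$, put

$$s^2(i;j_1,\dots,j_d)=s\big(R(i;j_1,\dots,j_d)\,\Phi\big),\qquad s^1(j;i_1,\dots,i_d)=s\big(-C(j;i_1,\dots,i_d)\,\Psi\big).$$

Payoffs in $S_1\cup S_2$ are 0. Each action leads to three states, with probability $1/3$ each:

- action $j$ in $s^2(i;j_1,\dots,j_e)$ leads to $s^2(i;j_1,\dots,j_e,j)$, to $s^1(j)$, or to $s(j\Omega)$;
- action $i$ in $s^1(j;i_1,\dots,i_e)$ leads to $s^1(j;i_1,\dots,i_e,i)$, to $s^2(i)$, or to $s(i\Omega)$.

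Here $s^1(j)$ and $s^2(i)$ are the states of depth 0.

Suppose that at stage $n$ the frequencies equal $x$ throughout $S_1$ and $y$ throughout $S_2$. We have $\Psi(u)=\Omega(u)=0$. By backward induction on the depth, the value of $u$ at a state $s^1(\cdots)$ therefore depends only on its depth. So in each state of $S_1$, action $i$ is worth $\frac\beta3u_{s^2(i)}$ plus a term that does not depend on $i$.

In $S_2$, player 1 takes the average with respect to $y$. Expanding $d$ times gives

$$u_{s^2(i)}=(\beta/3)^d\,\kappa\,\Phi(u)\,R_i(y)+\text{a term that does not depend on }i.$$

Hence, in each state of $S_1$, the advantage of action $i$ over action $i'$ is

$$(\beta/3)^{d+1}\kappa\,\Phi(u)\,\big(R_i(y)-R_{i'}(y)\big). \tag{13}$$

Since $\Phi(u)>0$, the best actions are exactly the maximizers of $R_i(y)$. In the same way, $\Phi(l)=\Omega(l)=0$ and $\Psi(l)>0$ show that the best actions in each state of $S_2$ are exactly the maximizers of $C_j(x)$. Both assertions about the processes follow by induction on $n$.

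It remains to prove that the equilibrium is unique. We have $\Phi(v)=\Psi(v)=0$. So the Shapley operator on $S_1\cup S_2$ preserves the vectors that depend only on the owner and the depth of a state. It is a contraction, so $v$ is such a vector. The actions in a state of $S_1\cup S_2$ therefore differ in worth only through their multiples of $\Omega(v)\ne0$, and exactly one of them is optimal. The same is true in the gates and in the ring. Lemma 1 completes the proof. □

By Lemma 5, the factor in front of $R_i(y)-R_{i'}(y)$ in (13) is bounded away from 0. So the incentives that drive the prescribed process do not fade as $n$ grows.

*Proof of the Corollary* Let $I=J$ be the set of pure stationary profiles of the given game, with the initial profile numbered 1. For $y\in\Delta(I)$, let $L(y)$ be the stationary profile of statewise marginals of $y$. The map $L$ is linear.

By irreducibility, the reward $\gamma_e(i_e,L(y)_{-e})$ of player $e$ is a ratio of polynomials in $y$, with a denominator that is positive on $\Delta(I)$. Let $D$ be the product of all these denominators, and put

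$$R_i(y)=C_i(y)=D(y)\sum_e\gamma_e\big(i_e,L(y)_{-e}\big).$$

These are polynomials, and the maximizers $i$ are the profiles of best replies to $L(y)$. Let $i(n)=j(n)$ be the profile chosen at stage $n$ of the given process. This is an $(R,C)$-process, and the given frequencies are $L(y(n))$. Now apply Theorem 2. □

## 5 The proof of Theorem 3

(a) The game is the restarted version of a $\beta$-discounted game, whose transition vectors we denote by $p_{sa}$. Define $u$, $l$ and $v$ as in Section 4, and put $U_n=u-v\ge0$ and $\Lambda_n=v-l\ge0$. Let $U$ and $\Lambda$ be their coordinatewise upper limits, and let

$$m=\max_s\big(U(s)+\Lambda(s)\big).$$

Let $c(s,a)\ge0$ be the owner's loss from action $a$ in the Shapley equation for $v$. In a state $s$ of player 1,

$$U_n(s)=\max_a\big(-c(s,a)+\beta\,p_{sa}\cdot U_n\big),\qquad \Lambda_n(s)=\sum_af_s(n)(a)\big(c(s,a)+\beta\,p_{sa}\cdot\Lambda_n\big).$$

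Since $U_n(s)\ge0$, an action that is chosen infinitely often satisfies

$$c(s,a)\le\beta\,p_{sa}\cdot U. \tag{14}$$

The frequencies of all other actions tend to 0. Hence, in a state of player 1,

$$\Lambda(s)\le\beta m\qquad\text{and}\qquad U(s)\le\beta\max U.$$

In a state of player 2, the same holds with $U$ and $\Lambda$ interchanged. It follows that $\max U\le\beta m$ and $\max\Lambda\le\beta m$, and then that $m\le(\beta+\beta^2)m$.

Since $\beta+\beta^2<1$, we get $m=0$. By (14) and its counterpart for player 2, only actions with $c(s,a)=0$ are chosen infinitely often. Stationary strategies that use only such actions are optimal.

(b) Take the constants of Section 2 with $K$ so large that $\lambda<\beta$. This is possible because $\lambda\to(\sqrt5-1)/2$ as $K\to\infty$.

Replace each block by a single state $k$. Pay costs 1 and leads to $k-1$ with probability $\lambda/\beta$. Wait is free and leads to $k+1$ with probability $\lambda/\beta$. Otherwise play moves to the sink. In the restarted game, always waiting is the unique stationary equilibrium.

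The $\beta$-discounted optimality equations are exactly (3), with $\varphi_k$ equal to the frequency of Pay in state $k$. So the proof of Lemma 2 gives its parts (a) and (c) for this game.

Take $w_s(n)=\eta^{-n}$ in all states. The latest stage then has a share of at least $1-\eta$. If Pay is chosen only in state $k$ at stage $n$, then $\varphi_k\ge1-\eta\ge\varphi^*+2\eta$, and all other $\varphi_j$ are at most $\eta$. So at stage $n+1$, Pay is chosen only in state $k+1$. The process starts with Pay in state 1 only, and therefore cycles forever. □

## 6 Concluding remarks

Games with perfect information are switching control games (Filar 1981), and they have additive rewards and transitions. So none of these structures guarantees convergence, even together with zero-sum payoffs and irreducibility. The equilibrium of $\Gamma_K$ is locally attracting: by Lemma 2(a), a process would converge to it from any stage at which no block is warm. The failure therefore cannot be detected by a local analysis.

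Our results have limits. The ring is very large, and we do not know the smallest number of states for which fictitious play fails under perfect information. The game in Theorem 1 depends on $K$, so the theorem does not cover weights whose ratios are adapted to the game. The exact reproduction in Theorem 2 is not claimed to survive perturbations of the game. Finally, Theorem 3(b) uses geometric weights. For equal weights, Theorems 1 and 3 place the critical value of $\beta$ in the interval $[(\sqrt5-1)/2,\,1)$, and its exact value remains open.
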